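# Learning Bimachines of Nearly Minimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational function has many bimachines, and its known normal forms can be exponentially larger than the smallest of them. We show that a function having a bimachine with $m$ left and $l$ right states can be learned from queries, in randomized polynomial time, as a bimachine with at most $m^2$ left and $l^2$ right states. Hence bimachines can be minimized up to a square. Unless NP = RP, the exponent 2 is optimal, and for general transducers with look-ahead no exponent can be achieved.

## 1 Introduction

Deterministic automata and subsequential transducers have unique minimal forms [10], and these are the machines that learning algorithms return [1,2,20]. Rational functions behave differently. They are computed by bimachines, in which one automaton reads the input from the left and another from the right, and adding states to one may save states in the other. Reutenauer and Schützenberger [19] obtain a canonical bimachine by making one automaton as small as possible, whatever the cost to the other.

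Boiret, Lemay and Niehren [8] learn rational functions from examples, as deterministic transducers with look-ahead. They build the look-ahead from a non-transitive closeness relation on suffixes, and search diagonally over the closeness threshold and the number of states. They observe that the result can be smaller than the transducer with minimal look-ahead. This suggests the question studied here: *how close to the best balance between the two sides can an efficient algorithm come?*

We know of no earlier algorithm with a polynomial guarantee. The diagonal form can be exponentially too large (Example 1). So can the result of the polynomial-time minimization of Filiot, Gauwin and Lhote [12], which minimizes each automaton relative to the other. The construction of [14] bounds the size by an exponential in the size of a given transducer. Streaming transducers are minimized in an algebraic sense in [7], and the trade-off between states and registers over a field is studied in [6]. By reading outputs as numbers one can learn a bimachine as a multiplicity automaton [5], but this does not produce a bimachine.

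We show that the answer for bimachines is a square. Our learner keeps the look-ahead construction of [8] and *learns the closeness relation*. Words are mapped to vectors, and closeness is measured in a Euclidean norm. When the construction produces too many states, we shorten the norm in suitable directions. An entropy argument shows that, given more than $m^2$ states, most of the shortening occurs between words that the unknown $m$-state automaton identifies.

That argument adapts the stochastic proof of the Brascamp–Lieb inequality [17], in the Gaussian-channel form of Eldan's stochastic localization [11]. Repeated rescaling of norms is familiar from operator scaling [13], and our potential is the log-determinant divergence of [9]. We add matching lower bounds. For related hardness results on communication protocols, see [16].

**Outline.** Section 2 fixes the models. Section 3 reduces the correctness of a pair of automata to three bilinear conditions. Section 4 builds automata from norms. Section 5 presents the learner, assuming a procedure that corrects the norms, and Section 6 supplies this procedure. Section 7 proves the lower bounds.

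## 2 Rational Functions and Bimachines

Let $\tau$ be a partial function from $\Sigma^*$ to $\Delta^*$, where $\Delta=\{1,\dots,|\Delta|\}$. It is *rational* if a string transducer defines it. A DT is a deterministic (subsequential) transducer. A $\mathrm{DT}_\ell$ is a DT whose input has been annotated with the states of a deterministic automaton running from right to left.

We identify left-to-right automata with right congruences of finite index, and right-to-left automata with left congruences of finite index. Let $L_0$ relate prefixes, and $R_0$ suffixes, that have the same residual in $dom(\tau)$.

**Definition 1.** A *bimachine* for $\tau$ consists of a right congruence $L\subseteq L_0$, a left congruence $R\subseteq R_0$, and maps $\iota,\omega,\varphi$ into $\Delta^*$ such that, on $dom(\tau)$,
$$\tau(a_1\cdots a_k)=\iota([a_1\cdots a_k]_R)\cdot\prod_{i=1}^k\omega([a_1\cdots a_{i-1}]_L,a_i,[a_{i+1}\cdots a_k]_R)\cdot\varphi([a_1\cdots a_k]_L).$$
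It has *type* $(m,l)$ if $L$ has at most $m$ classes and $R$ at most $l$. Its *size* is the total number of classes. The least size is written $opt(\tau)$.

The inclusions express compatibility with the domain, as in [8], and are vacuous for total functions. Up to a shift of the annotation, a bimachine is a $\mathrm{DT}_\ell$ that uses the look-ahead to choose outputs but not successor states.

*Example 1.* For $k\ge4$, let $\tau(b_1\cdots b_kc_i)=b_i$ on the domain $\{1,2\}^k\{c_1,\dots,c_k\}$. A bimachine of size $O(k^2)$ counts positions from both sides and carries $i$ from the right.

The diagonal form of [8] is exponential. There, domain-compatible suffixes $v,v'$ are $e$-close if, as $u$ varies, the pair $(\tau(uv),\tau(uv'))$ takes at most $e$ values after removal of its common prefix. For $e\ge3$, closeness is $R_0$, which has $k+3$ classes. For $e\le2$, the $c_i$ are separated and at least $2k+2$ states are needed. So the diagonal search selects $R_0$, which is also the minimal look-ahead. With it, the $2^k-2$ non-constant words $b_1\cdots b_k$ must reach different states. □

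We learn in Angluin's model [1], given a DFA $D$ for the domain. A membership query returns $\tau(z)$. An equivalence query submits a bimachine, and is answered by acceptance or by a word of the domain on which the bimachine errs.

Until Section 7 we fix a target bimachine of type $(m,l)$, with congruences $L^*,R^*$. Let $n\ge2$ bound $m$, $l$, $|\Sigma|$, $|\Delta|$, $|D|$ and the lengths of counterexamples, and assume $|\tau(z)|\le n(|z|+1)$. "Polynomial" means polynomial in $n$ unless stated otherwise. Both $L_0$ and $R_0$ are computable in polynomial time, the latter by determinizing the reversal of the minimal DFA, which yields at most $l$ subsets.

We put $\tau(z)=\varepsilon$ outside the domain. The classes of $u$ and $v$ determine whether $uv\in dom(\tau)$, so there are word-valued maps $\alpha^*,\beta^*$ with
$$\tau(uv)=\alpha^*(u,[v]_{R^*})\cdot\beta^*([u]_{L^*},v)\qquad\text{for all }u,v.\tag{1}$$

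## 3 Flat Squares

A *square* is a tuple $(u,u';v,v')$ of input words. It *lies in* $(L,R)$ if $u\mathrel Lu'$ and $v\mathrel Rv'$. For an output word $z$ and $i\in\mathbb Z$, let $z[i]$ be its $i$-th letter, or $0$ if there is none. We use three morphisms from $\Delta^*$ into groups:

- $h_1$ is the length;
- $h_2(z)=\begin{pmatrix}\zeta^{|z|}&\sum_i z[i]\zeta^i\\0&1\end{pmatrix}$, for an indeterminate $\zeta$;
- $h_3$ is the embedding into the free group.

**Definition 2.** A square $(u,u';v,v')$ is *$j$-flat* if
$$h_j(\tau(uv))\,h_j(\tau(u'v))^{-1}=h_j(\tau(uv'))\,h_j(\tau(u'v'))^{-1}.$$

For fixed $u,u'$ this is an equivalence relation on suffixes. Since $AB^{-1}=CD^{-1}$ is equivalent to $C^{-1}A=D^{-1}B$, for fixed $v,v'$ it is also an equivalence relation on prefixes. We refer to both facts as *transitivity*.

A square is 2-flat iff the shift $e=|\tau(uq)|-|\tau(u'q)|$ and the sequence $\tau(uq)[i]-\tau(u'q)[i-e]$ are the same for $q=v$ and $q=v'$. By uniqueness of reduced words, it is 3-flat iff there are words $p,p',s,s'$ with
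$$\tau(uv)=ps,\quad\tau(u'v)=p's,\quad\tau(uv')=ps',\quad\tau(u'v')=p's'.\tag2$$
By (1), squares lying in $(L^*,R^*)$ are $j$-flat for every $j$. Conversely, non-flat squares are the only obstacle to a correct hypothesis, as the usual earliest-output construction [10,19,20] shows.

**Lemma 1.** *Given congruences $L\subseteq L_0$ and $R\subseteq R_0$ of index at most $n^2$, one can construct in polynomial time a hypothesis on $(L,R)$ with the following property. Any counterexample yields, in polynomial time, a square that lies in $(L,R)$ and is not 3-flat.*

*Proof.* Choose shortest representatives for all classes. For each $R$-class $r$, let $V_r$ initially contain its representative. Let $\alpha(u,r)$ be the longest common prefix of the words $\tau(uv)$ with $v\in V_r$.

While there are an $L$-representative $u$, a letter $a$ and a word $v\in\bigcup_rV_r$ such that $\alpha(u,[av])$ is not a prefix of $\tau(uav)$, add $av$ to $V_{[av]}$. Each addition shortens one of polynomially many words of polynomial length, so there are polynomially many additions. Afterwards the following are words, for every representative $u$:
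$$\iota(r)=\alpha(\varepsilon,r),\quad\omega([u],a,r)=\alpha(u,ar)^{-1}\alpha(ua,r),\quad\varphi([u])=\alpha(u,[\varepsilon])^{-1}\tau(u).$$

Put $\beta(u,v)=\alpha(u,[v])^{-1}\tau(uv)$ in the free group. Consider a position of the counterexample $z$ with letter $a$ and remaining suffix $v$. Let $u$ and $u'$ represent the left states before and after $a$. Suppose that $(ua,u';v,v')$ is 3-flat for all $v'\in V_{[v]}$. Then (2) holds for all these squares with the same $p,p'$, so $\beta(ua,v)=\beta(u',v)$. Hence $\beta(u,av)=\omega([u],a,[v])\,\beta(u',v)$. If this held at every position, then $\tau(z)=\iota([z])\beta(\varepsilon,z)$ would equal the output of the hypothesis. So one of these squares is not 3-flat. □

We will build congruences $L_0\supseteq L_1\supseteq L_2\supseteq L_3$, and likewise $R_j$, where *level* $j$ is responsible for $j$-flatness. Fix $j$, and assume that $L_{j-1}$ and $R_{j-1}$ are given and have index at most $n^2$. Write $\bar u$ and $\bar v$ for fixed shortest representatives of the classes of $u$ and $v$.

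A *table* of level $j$ consists of finite sets $U,C,V$ of prefixes, middle words and suffixes. It is *sound* if $j=1$, or if $(uw,\bar uw;v,\bar v)$ is $(j-1)$-flat for all $(u,w,v)\in U\times C\times V$. A *test* is a triple $c=(w,i,k)$ with $w\in C$ and integers $k\le i$. Using the aligned outputs
$$g_{u,v}[i]=\tau(uwv)\big[\,|\tau(uw\bar v)|+i\,\big],$$
we define the integers
$$F_1(u,c,v)=|\tau(uwv)|,\qquad F_2(u,c,v)=g_{u,v}[i],\qquad F_3(u,c,v)=g_{u,\bar v}[i]\cdot g_{\bar u,v}[k].$$

**Lemma 2.** *In a sound table of level $j$, let $u\mathrel{L_{j-1}}u'$, $v\mathrel{R_{j-1}}v'$ and $w\in C$. Then $(uw,u'w;v,v')$ is $j$-flat iff, for all tests $c=(w,i,k)$,*
$$F_j(u,c,v)-F_j(u',c,v)-F_j(u,c,v')+F_j(u',c,v')=0.\tag3$$

*Proof.* For $j=1$ this is the definition. Otherwise, by transitivity, all squares with prefixes in $\{u,u',\bar u\}w$ and suffixes in $\{v,v',\bar v\}$ are $(j-1)$-flat. In particular the shift between two such prefixes does not depend on the suffix, and the alignment in $g$ removes it. So such a square is 2-flat iff the alternating sum of its four sequences $g$ vanishes. This settles $j=2$.

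For $j=3$, it shows that $f=g_{u,q}-g_{u',q}$ is independent of $q\in\{v,v',\bar v\}$, and that $f'=g_{p,v}-g_{p,v'}$ is independent of $p\in\{u,u',\bar u\}$. The left side of (3) equals $f[i]f'[k]$. It vanishes for all $k\le i$ iff there is a position $e$ such that $f$ vanishes after $e$ and $f'$ vanishes up to $e$.

In that case, the part of each of the four sequences up to $e$ depends only on the prefix, and the rest only on the suffix. Deleting zeros gives (2). Conversely, if (2) holds then the shift is $|p|-|p'|$. The four cuts therefore fall at one aligned position, which serves as $e$. □

All table words will have polynomial length. Let $\Lambda$ be a polynomial bound on the output length for concatenations of three such words. Only tests with $|i|,|k|\le\Lambda$ matter, and we keep only these. The *left rank* of a table is the rank of $F_j$ as a matrix with rows $u$ and columns $(c,v)$. Its *right rank* is the rank with rows $(u,c)$ and columns $v$.

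**Lemma 3.** *Both ranks are at most a polynomial $d$, whatever the number of words in the table.*

*Proof.* For fixed $e$, consider the matrices with rows $u$, columns $z$, and entries $\tau(uz)[e]$, or the truth value of $|\tau(uz)|=e$. Fixing $[u]_{L^*}$, $r=[z]_{R^*}$ and $|\alpha^*(u,r)|$ divides them into at most $ml(\Lambda+1)$ rectangles. By (1), on each rectangle the entry depends only on the row or only on the column. So these matrices have polynomial rank.

Fixing $\bar u,\bar v,i,k$ divides either matrix of $F_j$ into polynomially many rectangles. On each, summing over the possible output lengths expresses $F_j$ as a linear combination of polynomially many entrywise products. Each product has at most four factors, obtained from the matrices above by selecting and repeating rows and columns. Rank is subadditive, and submultiplicative under entrywise products. □

## 4 Building the Automata

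As for multiplicity automata [5], choose prefixes whose slices $F_j(u,\cdot,\cdot)$ form a basis of the span of all such slices. Let $x_u$ be the coordinate vector of the slice of $u$. Define $y_v$ symmetrically, and let $B_c$ be the restriction of $F_j(\cdot,c,\cdot)$ to the basis words. Then
$$F_j(u,c,v)=x_u^\top B_c\,y_v,$$
and the left side of (3) is $(x_u-x_{u'})^\top B_c(y_v-y_{v'})$. The entries of $B_c$ are polynomially bounded. By Cramer's rule, $x_u$ and $y_v$ have polynomial bit size. If the table grows and its ranks do not, the bases and the existing coordinates remain valid.

Each level has positive definite matrices $K$ for prefixes and $K'$ for suffixes. Write $|x|_K^2=x^\top K^{-1}x$. Two prefixes of the table are *close* at level $j$ if $u\mathrel{L_{j-1}}u'$ and $|x_u-x_{u'}|_K\le1$. Closeness of suffixes is defined in the same way from $R_{j-1}$ and $K'$.

The following is the procedure LA of [8], stated for prefixes.

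> Start with the set of states $Q=\{\varepsilon\}$. Process each pair $(u,a)\in Q\times\Sigma$ once. If $ua$ is close to some $u'\in Q$, direct the transition to $u'$ and record the *link* $(ua,u')$. Otherwise direct it to a new state $ua$. If $|Q|$ reaches $m^2+1$, stop with the *overflow* $Q$.

For suffixes we use the mirror image, with bound $l^2+1$. All words involved have length at most $n^2$.

If both runs finish, their links form the *skeleton* of level $j$. The learner may later add further close pairs of such words as links. Let $L_j$ and $R_j$ be the right and left congruences generated by the links. They refine $L_{j-1}$ and $R_{j-1}$, and have at most $m^2$ and $l^2$ classes.

**Lemma 4.** *From a square that lies in $(L_j,R_j)$ and is not $j$-flat, one can compute in polynomial time links $(p,p')$, $(s,s')$ and a word $w$ such that $(pw,p'w;s,s')$ is not $j$-flat. The length of $w$ exceeds the total length of the square by $O(n^4)$ at most.*

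*Proof.* A *step* replaces $pz$ by $p'z$, or conversely, for a link $(p,p')$. Running the automaton of LA connects any word $u$ to its state in at most $|u|$ steps. The congruence $L_j$ is obtained by identifying the states reached by $pz$ and $p'z$, for all added links $(p,p')$ and all $z$. Words with $|z|<n^4$ suffice, since there are at most $n^4$ pairs of states.

Thus we can compute a polynomial chain of steps between the two prefixes of the square, and likewise between its suffixes. By transitivity, some pair of steps forms a square $(pz,p'z;z's,z's')$ that is not $j$-flat. Take $w=zz'$. □

## 5 The Learning Algorithm

The learner works in rounds. A round produces *corrections*, which are symmetric matrices to be added to some of the six matrices $K,K'$. Each of the six collects its corrections in a buffer. Since a change at one level invalidates the levels above it, lower levels apply their corrections less often.

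Let $\kappa=1/(32n^3)$ and $\theta=\frac12-\kappa$. Let $\eta$ be the largest power of two not exceeding $\kappa/(96n^2)$. The number $T$, a power of two of polynomial magnitude, is fixed below. We use the following operations.

- To *restart* a level, choose bases for its table, set $K$ and $K'$ to the identity, empty its buffers and drop its skeleton.
- To *flush* level $j$, add to each of $K,K'$ the sum of its buffer multiplied by $\eta/T^{3-j}$. Then empty the buffers and drop the skeleton.
- Whenever a skeleton is dropped or receives a new link, empty the tables of all higher levels and restart them.

Initially all tables are empty. LA calls ENTER on each word before using it. "End the round" abandons all pending calls and jumps to line 6.

```
fun LEARN(D, m, l, n)
1: for round = 1, ..., T^3 do
2:    for j = 1, 2, 3, if level j has no skeleton do
3:       build one by LA; on an overflow Q call OVERFLOW(j, Q)
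4:    submit the hypothesis of Lemma 1 on (L_3, R_3); if accepted, return it
5:    call REPAIR(3, the square given by Lemma 1)
6:    flush every level j such that T^(3-j) divides round

fun ENTER(j, word)
   if adding word would make table j unsound
      then call REPAIR(j-1, a square that violates soundness)
   add word to table j
   if a rank has grown then restart level j and end the round as void

fun REPAIR(j, square)
   compute links and w by Lemma 4; call ENTER(j, w)
   choose a test c for which these links violate (3)        % Lemma 2
   buffer the corrections of Section 6.1 and end the round

fun OVERFLOW(j, Q)                          % symmetrically for suffixes
   call ENTER(i, u) for all i < j and all u in Q
   if two words of Q are close at a level i < j but not L_i-equivalent
      then link them at level i and end the round as void
   buffer the corrections of Section 6.2 and end the round
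```

Prefixes and suffixes in the tables come from LA. Middle words of level 3 come from Lemmas 1 and 4. Those of level $j<3$ come from Lemma 4, applied to a soundness square of level $j+1$. So their lengths are polynomial independently of $T$, as Lemma 3 requires.

**Measuring progress.** A *life* of a level is a period between restarts. The following objects are attached to a life and are used only in the analysis. Let $W$ be spanned by the vectors $x_u-x_{u'}$, where $u,u'$ have coordinates during that life and are equivalent for both $L^*$ and $L_{j-1}$. Define $W'$ from suffixes in the same way. By (1) and Lemma 2,
$$x^\top B_c\,y=0\qquad\text{for }x\in W,\ y\in W'\text{ and every test }c\text{ of the life.}\tag4$$
With $\Pi$ the orthogonal projection onto $W$, and $\Theta\ge2$, put
$$K_*=\Theta\,\Pi+\Theta^{-2}(\mathrm{Id}-\Pi).$$
The *gain* of a correction $\Gamma$ for $K$ is
$$gain(\Gamma)=\theta\operatorname{tr}(K^{-1}\Gamma)-\operatorname{tr}\big((K+K_*)^{-1}\Gamma\big).$$
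Its *norm* $\|\Gamma\|$ is the trace norm of $K^{-1/2}\Gamma K^{-1/2}$. Since $A=K^{1/2}(K+K_*)^{-1}K^{1/2}$ lies between $0$ and $\mathrm{Id}$, we have $|gain(\Gamma)|\le\|\Gamma\|$. The same definitions apply to $K'$.

The learner cannot evaluate gains, but it can ensure that they are positive. The next lemma is proved in Section 6.

**Lemma 5.** *There is a $\Theta$, with $\log\Theta$ polynomial and independent of $T$, such that the following holds while the eigenvalues of all $K,K'$ lie in $[2^{-T^3},2^{T^3}]$. In a round that is neither void nor successful, one can compute at most one correction per matrix, each of norm at most $2n$, with total gain at least $\kappa/2$. This takes time and binary precision polynomial in $n$ and $T$, and fails with probability at most $2^{-n}T^{-3}$.*

**Theorem 1.** *If $\tau$ has a bimachine of type $(m,l)$, then with probability at least $1-2^{-n}$, LEARN returns in polynomial time a bimachine for $\tau$ of type $(m^2,l^2)$. All its hypotheses have this type.*

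*Proof.* The type is guaranteed by LA. Suppose that no computation of corrections fails. A flush replaces $K$ by $K+\eta\Gamma$ with $\|\Gamma\|\le2n$, so the new matrix lies between $K/2$ and $2K$. Hence the eigenvalue condition always holds, and the running time is polynomial in $n$ and $T$. Assume that all $T^3$ rounds pass without success.

We first bound the number $s_j$ of lives of level $j$. Restarts and flushes divide the history of this level into at most $s_j+T^j$ periods. In each period at most $2n^2-2$ links are added, since each merges classes. So level $j+1$ starts from an empty table at most $2n^2(s_j+T^j)$ times. The ranks of a table grow at most $2d$ times. With $b=2n^2(2d+1)$ we obtain $s_1\le b$ and $s_{j+1}\le b(s_j+T^j)$. For $T\ge2b$ this gives
$$s_j\le2bT^{j-1}.$$
Every void round ends a life, so at most $6bT^2$ rounds are void. By Lemma 5, the total gain is at least $(T^3-6bT^2)\kappa/2$.

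For an upper bound, consider one matrix during one life, and the potential
$$\psi(K)=\log\det(K+K_*)-\theta\log\det K-(1-\theta)\log\det K_*.$$
It is nonnegative, because $K+K_*$ dominates both $K$ and $K_*$. Initially it is at most $\Psi=3d\log\Theta$. Use concavity of $\log\det$ for the first term, and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ for the second. For a flush this gives
$$\psi(K+\eta\Gamma)\le\psi(K)-\eta\,gain(\Gamma)+4n^2\eta^2.$$

The matrix $K$ is constant while its buffer fills, and gain is linear. The corrections flushed during a life with $f$ flushes therefore have total gain at most $T^{3-j}(\Psi/\eta+4n^2\eta f)$. Those left in the buffer contribute at most $2nT^{3-j}$. Level $j$ is flushed $T^j$ times in all. Summing over all lives and the six matrices yields
$$(T^3-6bT^2)\frac\kappa2\le24n^2\eta\,T^3+12bT^2\Big(\frac\Psi\eta+2n\Big).$$
Since $24n^2\eta\le\kappa/4$, this is false once $T>12b+48b(\Psi/\eta+2n)/\kappa$. We let $T$ be the least such power of two. □

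**Corollary 1.** *Given a functional transducer for $\tau$ and a DFA for its domain, one can compute, with probability at least $3/4$, a bimachine for $\tau$ of size at most $opt(\tau)^2$, in time polynomial in the input size and $opt(\tau)$. If the input is a bimachine, the time is polynomial in the input size.*

*Proof.* Try the pairs $(m,l)$ by increasing sum, stopping each run at its time bound. Membership queries are answered by evaluation. Two functional transducers with the same domain can be compared in polynomial time, and if they differ one obtains a witness whose length is polynomial in their numbers of states [4]. This answers equivalence queries, and lets us choose $n$ polynomial in $m+l$ and the input size. With probability at least $3/4$, a run with $m+l\le opt(\tau)$ succeeds. Its result has size at most $m^2+l^2\le opt(\tau)^2$. □

## 6 Computing the Corrections

We now prove Lemma 5. In each case we define at most three exact corrections, each of norm at most $n$, with total gain at least $\kappa$. It then suffices to approximate each within $\kappa/6$ in norm. Logarithms are natural, and $\|\cdot\|_F$ is the Frobenius norm.

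Let $t_0$ be a sufficiently large constant multiple of $\log n$. Choose $\Theta\geq2$ such that, in all tables and in the standard Euclidean norm,
$$\|B_c\|_F^2\le\kappa\Theta,\qquad t_0|x_u-x_{u'}|^2\le\kappa\Theta,\qquad t_0|y_v-y_{v'}|^2\le\kappa\Theta.\tag5$$
By Section 4, a polynomial value of $\log\Theta$ suffices.

### 6.1 Repairs

Let $B=B_c$, $\hat B=K^{1/2}BK'^{1/2}$ and $\sigma=\|\hat B\|_F^2=\operatorname{tr}(KBK'B^\top)$. The two links give differences $x,y$ with $|x|_K\le1$ and $|y|_{K'}\le1$, and $x^\top By$ is a nonzero integer. Hence $\sigma\ge1$. The corrections are
$$\Gamma=-KBK'B^\top K/\sigma,\qquad\Gamma'=-K'B^\top KBK'/\sigma.$$
Both have norm 1.

Write $\hat B$ in orthonormal eigenbases of $K^{-1/2}K_*K^{-1/2}$ and $K'^{-1/2}K'_*K'^{-1/2}$, with eigenvalues $\lambda_i$ and $\lambda'_k$. The total gain is
$$-2\theta+\frac1\sigma\sum_{i,k}\hat B_{ik}^2\Big(\frac1{1+\lambda_i}+\frac1{1+\lambda'_k}\Big)\ \ge\ 2\kappa-\sum_{i,k}\hat B_{ik}^2\lambda_i\lambda'_k,$$
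because $\frac1{1+\lambda}+\frac1{1+\lambda'}\ge1-\lambda\lambda'$. The last sum equals $\|K_*^{1/2}B(K'_*)^{1/2}\|_F^2$. By (4), the block of $B$ on $W\times W'$ vanishes. The squared norms of the other three blocks are multiplied by at most $1/\Theta$. By (5) the sum is at most $\kappa$, so the gain is at least $\kappa$.

### 6.2 Overflows

We write $H$ for entropy and $I$ for mutual information.

**Theorem 2 (Guo, Shamai and Verdú (2005) [15]).** *Let $\xi$ be a random vector with finitely many values, and $Z$ an independent standard Gaussian vector. Then*
$$I(\xi;\sqrt{t_0}\,\xi+Z)=\frac12\int_0^{t_0}\mathbb E\operatorname{tr}\operatorname{Cov}(\xi\mid\sqrt t\,\xi+Z)\,dt.$$

Consider an overflow $Q$ of prefixes at level $j$. Suffixes are treated symmetrically. Here we read $L_j$ as equality on $Q$. Since the round is not void, for every $i\le j$:
$$\text{words of }Q\text{ that are close at level }i\text{ are }L_i\text{-equivalent.}\tag6$$

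Let $X$ be uniform on $Q$, and let $J=[X]_{L^*}$ be its state in the target. We reveal $X$ gradually. Using the matrix $K$ and the coordinates of level $i$, put $\xi_i=K^{-1/2}x_X$ and $Y_i(t)=\sqrt t\,\xi_i+Z_i$, with independent standard Gaussian vectors $Z_i$. Let
$$Y_i=Y_i(t_0),\qquad G_0=[X]_{L_0},\qquad G_i=(G_{i-1},Y_i,[X]_{L_i}).$$
The correction for the matrix $K$ of level $i\le j$ is
$$\Gamma_i=\frac12\int_0^{t_0}\mathbb E\operatorname{Cov}\big(x_X\mid G_{i-1},Y_i(t)\big)\,dt.$$
It does not depend on $J$. We show that the first term of its gain measures information about $X$, while the second is bounded by information about $J$.

*The first term.* By Theorem 2, applied conditionally on $G_{i-1}$,
$$\|\Gamma_i\|=\operatorname{tr}(K^{-1}\Gamma_i)=I(X;Y_i\mid G_{i-1})\le\log(m^2+1)\le n.$$
Given $G_{i-1}$, all possible values of $X$ are $L_{i-1}$-equivalent. By (6), those in different $L_i$-classes give values of $\xi_i$ at distance more than 1. Nearest-point decoding from $Y_i$ thus finds $[X]_{L_i}$ except with probability at most $n^2e^{-t_0/8}$. By Fano's inequality and the choice of $t_0$, we have $H([X]_{L_i}\mid G_{i-1},Y_i)\le\kappa$. Since $G_j$ determines $X$, the chain rule gives
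$$\sum_{i\le j}\operatorname{tr}(K^{-1}\Gamma_i)\ge\log(m^2+1)-H(G_0)-3\kappa.\tag7$$

*The second term.* Recall that $A=K^{1/2}(K+K_*)^{-1}K^{1/2}$ lies between $0$ and $\mathrm{Id}$. With a fresh standard Gaussian vector $Z'$, put
$$Y'(t)=A^{1/2}Y_i(t)+(\mathrm{Id}-A)^{1/2}Z'.$$
This is $\sqrt t\,A^{1/2}\xi_i$ plus standard Gaussian noise. Estimating from $Y'(t)$ instead of $Y_i(t)$ cannot reduce the mean square error. Theorem 2 therefore gives
$$\begin{aligned}\operatorname{tr}\big((K+K_*)^{-1}\Gamma_i\big)&=\frac12\int_0^{t_0}\mathbb E\operatorname{tr}\operatorname{Cov}\big(A^{1/2}\xi_i\mid G_{i-1},Y_i(t)\big)\,dt\\&\le I(X;Y'(t_0)\mid G_{i-1})\\&\le I(J;Y_i\mid G_{i-1})+I(X;Y'(t_0)\mid G_{i-1},J).\end{aligned}$$
The last step uses the chain rule and data processing.

Given $G_{i-1}$ and $J$, two possible values of $x_X$ differ by some $\delta\in W$. The corresponding values of $A^{1/2}\xi_i$ have squared distance
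$$\delta^\top(K+K_*)^{-1}\delta\le\delta^\top K_*^{-1}\delta=|\delta|^2/\Theta\le\kappa/t_0.$$
By Theorem 2 again, $I(X;Y'(t_0)\mid G_{i-1},J)\le\kappa$. Moreover $J$ determines $G_0$, so
$$\log m\ge I(J;G_j)\ge H(G_0)+\sum_{i\le j}I(J;Y_i\mid G_{i-1}).$$
It follows that
$$\sum_{i\le j}\operatorname{tr}\big((K+K_*)^{-1}\Gamma_i\big)\le\log m-H(G_0)+3\kappa.\tag8$$
By (7) and (8), the total gain is at least
$$\theta\log(m^2+1)-\log m-5\kappa\ \ge\ \tfrac12\log\big(1+m^{-2}\big)-(n+5)\kappa\ \ge\ \frac1{4n^2}-6n\kappa\ \ge\ \kappa.$$

*Computation.* Let $\pi_t$ be the law of $X$ given $G_{i-1}$ and $Y_i(t)$. Summing over ordered pairs with $\delta=x_u-x_{u'}\ne0$, and substituting $s=t|\delta|_K^2$, we obtain
$$\Gamma_i=\frac14\sum_{u,u'}\frac{\delta\delta^\top}{|\delta|_K^2}\int_0^{t_0|\delta|_K^2}\mathbb E\big[\pi_t(u)\pi_t(u')\big]\,ds.$$
Each matrix $\delta\delta^\top/|\delta|_K^2$ has norm 1, so it suffices to know each integral up to an inverse polynomial error.

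Let $f_u$ be the Gaussian density of $Y_i(t)$ given $X=u$. By Bayes' rule,
$$\mathbb E[\pi_t(u)\pi_t(u')]\le\mathbb E\sqrt{\pi_t(u)\pi_t(u')}\le\int\sqrt{f_uf_{u'}}=e^{-s/8}.$$
We may therefore truncate the integrals at $s=O(\log n)$. We estimate them by sampling $s$, $X$ and the Gaussian vectors, and evaluating $\pi_t(u)\pi_t(u')\in[0,1]$. By Hoeffding's inequality, a number of samples polynomial in $n$ and $\log T$ gives the required accuracy and confidence.

Finally, on its support $\pi_t$ is obtained by exponentiating and normalizing quadratic polynomials in the sampled vectors. Their coefficients are bounded by $2^{\mathrm{poly}(n,T)}$. Hence polynomially many bits suffice for the sampling and the evaluation, and for rounding the corrections to a fixed dyadic grid. This completes the proof of Lemma 5. □

## 7 Lower Bounds

Both reductions produce functions with unary output, defined on all binary words of one length, which is logarithmic in the size of the instance. Such a function has a table, a DT and a bimachine of polynomial size. Input words consist of fixed-width fields, and a field that names an object is read modulo the number of objects. We use the fact that NP $\subseteq$ BPP implies NP = RP.

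**Theorem 3.** *Let $\epsilon>0$. Unless NP = RP, no randomized polynomial-time algorithm transforms every bimachine into an equivalent one of size at most $opt^{2-\epsilon}$.*

*Proof.* For every $g\ge1$, it is NP-hard to distinguish unsatisfiable formulas in $(2g+1)$-CNF from those having an assignment that satisfies at least $g$ literals of each clause [3]. Choose $g$ with $(2-\epsilon)(g+1)<2g+1$. Delete clauses containing complementary literals. Let $N$ bound the numbers of clauses and variables, and let $s$ be a power of two of order $N^e$, for a large constant $e$.

A prefix names a clause $S$. For each literal $\lambda$ occurring $k$ times in $S$, it then gives a number $0\le x_\lambda<s^k$. We put $x_\lambda=0$ for other literals. A suffix gives two numbers $0\le y_p,y_{\neg p}<s^{g+1}$ and then names the variable $p$. The output has length $x_py_p+x_{\neg p}y_{\neg p}$.

Suppose that an assignment satisfies $g$ literals of each clause. The left automaton stores the position, $S$, and $x_\lambda$ for the false literals. The right automaton stores the position, $p$, and $y_\lambda$ for the true literal $\lambda\in\{p,\neg p\}$. Each product is output piecewise, at the bits of its factor that is not stored. So $opt=O(Ns^{g+1}\log N)$, and $opt^{2-\epsilon}<s^{2g+1}$ for large $e$ and $N$.

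Conversely, take a bimachine of size less than $s^{2g+1}$. For every clause $S$, two prefixes naming $S$, with a nonzero difference vector $x^S$, reach the same state. For every variable $p$, two suffixes with a nonzero difference $y^p$ do so as well. Declare false one literal $\lambda$ of each variable $p$ such that $y^p_\lambda\ne0$.

Every clause $S$ has a literal $\lambda$ with $x^S_\lambda\ne0$. Let $p$ be its variable. Since $S$ does not contain the opposite literal, 1-flatness gives $x^S_\lambda y^p_\lambda=0$. So $y^p_\lambda=0$ and $\lambda$ is true. The formula is therefore satisfiable. □

When the look-ahead may also influence transitions, no polynomial bound is possible. The size of a $\mathrm{DT}_\ell$ is the total number of states of its two components.

**Theorem 4.** *Let $c\ge1$. Unless NP = RP, no randomized polynomial-time algorithm transforms every $\mathrm{DT}_\ell$ into an equivalent one whose size is at most the $c$-th power of the minimum. Under the same assumption, $\mathrm{DT}_\ell$s are not learnable from queries in polynomial time with $\mathrm{DT}_\ell$ hypotheses.*

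*Proof.* Fix $k$ with $2^k-1>c(2k+2)$, and let $t=3(2^k+2k)$. For every $\epsilon>0$, approximating the chromatic number $\chi$ of an $N$-vertex graph within $N^{1-\epsilon}$ is NP-hard [21]. It thus suffices to distinguish $\chi\le N^{1/t}$ from $\chi\ge N^{1/2}$ for large $N$.

A prefix gives indices $j_1,\dots,j_k\in\{1,\dots,t\}$, then vertex pairs $(e_i^0,e_i^1)$ for $i\le k$, and then the table of a map $f:\{0,1\}^k\to\{0,\dots,N-1\}$. A suffix gives vertices $v_1,\dots,v_t$. If all the pairs are edges, and some $b\in\{0,1\}^k$ satisfies $v_{j_i}=e_i^{b_i}$ for all $i$, the output has length $f(b)$. Otherwise it is empty.

Suppose that $\chi\le N^{1/t}$, and fix an optimal colouring. The look-ahead stores the position, the current field and the colours of $v_1,\dots,v_t$. These colours leave at most one candidate for $b$. The DT stores the position, the indices, the pairs, $b$ and $f(b)$, and then checks the suffix. The size is at most $N^{2k+2}$.

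Suppose that $\chi\ge N^{1/2}$. Then some nonempty vertex set $S$ has independence number $a\le|S|N^{-1/3}$, since otherwise greedy colouring would use $O(N^{1/3}\log N)$ colours. Say that $V\subseteq S^t$ *shatters $k$ edges* if there are $k$ distinct coordinates, each with an edge, such that all $2^k$ choices of endpoints occur in $V$. We claim that otherwise
$$|V|\le(2a)^tN^{2k}.$$

The claim follows by an induction on $t$ in the style of [18]. It is trivial for $t=0$, and for $k=0$, when $V$ is empty. For each $z\in S^{t-1}$, the set of last coordinates extending $z$ in $V$ has size at most $a$ plus the number of edges it spans. The set of extendable $z$ does not shatter $k$ edges. For each edge, the set of $z$ extendable by both endpoints does not shatter $k-1$ edges. Hence
$$|V|\le a(2a)^{t-1}N^{2k}+N^2(2a)^{t-1}N^{2k-2}\le(2a)^tN^{2k}.$$

So if the look-ahead has fewer than $2^{-t}N^{t/3-2k}=2^{-t}N^{2^k}$ states, the suffixes reaching one of them shatter $k$ edges. Take the prefixes that name these coordinates and edges and have $f(0,\dots,0)=0$. If two of them reach the same DT state under this look-ahead state, their maps $f$ differ by a constant and are thus equal. The DT then has at least $N^{2^k-1}$ states. In either case the size exceeds $N^{c(2k+2)}$.

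For learning, queries are answered from the table of the function. In the first case the target has a description of length $N^{O(k)}$, so a polynomial learner finishes in time $N^{O(k)}$, with an implied constant independent of $k$. For large $k$, this is too little time to output a correct $\mathrm{DT}_\ell$ in the second case. □

**Conclusion and Future Work.** The best balance between the two automata of a bimachine can be approached up to a square, from queries alone, and no smaller exponent is possible unless NP = RP. Our running time is a polynomial of high degree, which we have not tried to reduce. Randomness is used only to estimate the integrals of Section 6.2, and we do not know whether it can be avoided. We also leave open whether the same bound can be reached from examples alone, in the model of [8].

## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2):87–106, 1987.
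2. Q. Aristote. Active learning of deterministic transducers with outputs in arbitrary monoids. *LMCS*, 21(4), 2025.
3. P. Austrin, V. Guruswami, and J. Håstad. (2+ε)-Sat is NP-hard. *SIAM J. Comput.*, 46(5):1554–1573, 2017.
4. M.-P. Béal, O. Carton, C. Prieur, and J. Sakarovitch. Squaring transducers: an efficient procedure for deciding functionality and sequentiality. *TCS*, 292(1):45–63, 2003.
5. A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3):506–530, 2000.
6. Y. I. Benalioua, N. Lhote, and P.-A. Reynier. Minimizing cost register automata over a field. *MFCS*, 2024.
7. C. Bianchini and G. Puppis. Minimization of streaming transducers. *LICS*, 2026. arXiv:2605.11190.
8. A. Boiret, A. Lemay, and J. Niehren. Learning rational functions. *DLT*, 2012.
9. Z. Chebbi and M. Moakher. Means of Hermitian positive-definite matrices based on the log-determinant α-divergence function. *Linear Algebra Appl.*, 436, 2012.
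10. C. Choffrut. Minimizing subsequential transducers: a survey. *TCS*, 292(1):131–143, 2003.
11. A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709, 2021.
12. E. Filiot, O. Gauwin, and N. Lhote. Logical and algebraic characterizations of rational transductions. *LMCS*, 15(4), 2019.
13. A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson. Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling. arXiv:1607.06711, 2016.
14. S. Gerdjikov, S. Mihov, and K. U. Schulz. Space-efficient bimachine construction based on the equalizer accumulation principle. arXiv:1803.04312, 2018.
15. D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51(4):1261–1282, 2005.
16. S. Hirahara, R. Ilango, and B. Loff. Hardness of constant-round communication complexity. *CCC*, 2021.
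17. J. Lehec. Short probabilistic proof of the Brascamp–Lieb and Barthe theorems. arXiv:1302.2066, 2013.
18. B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4:67–97, 1989.
19. C. Reutenauer and M.-P. Schützenberger. Minimization of rational word functions. *SIAM J. Comput.*, 20:669–685, 1991.
20. J. M. Vilar. Query learning of subsequential transducers. *ICGI*, 1996.
21. D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128, 2007.
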